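# The Exact Minimax Regret of Adversarial Bandits with Additional Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an adversarial bandit with $N$ arms, $T$ rounds and a budget of $M-1$ additional observations per round, Yun, Proutiere, Ahn, Shin and Yi showed that the minimax regret against non-oblivious adversaries has order $\max\{\sqrt{NT/M},\sqrt{T\log N}\}$. We determine its exact asymptotic value, for many arms and long horizons, for every $M\ge2$. When $M\ll N/\log N$ it is $\kappa(M)\sqrt{NT}$, where $\kappa$ is explicit, $\kappa(2)\approx0.616$ and $\kappa(M)\sim\sqrt{3/(4M)}$. The formula extends to costly observations and is attained by a new algorithm, P-INF. When $M$ is of order $N/\log N$, the constant is the value of a control problem for a single Brownian motion.

## 1 INTRODUCTION

A decision maker who chooses among $N$ arms for $T$ rounds against an adversary has regret of order $\sqrt{NT}$ if she sees only the rewards she collects [2, 3], and of order $\sqrt{T\log N}$ if she sees all rewards [4]. Yun et al. [1] studied the range in between. In their model she earns $M-1$ additional observations per round, may save them, and pays $c$ for each one used. For $c=0$, Theorem 4.1 of [1] shows that their algorithm H-INF has the order-optimal regret

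$$O\big(\max\{\sqrt{NT/M},\ \sqrt{T\log N}\}\big).\tag{1}$$

An order bound cannot say what a second or third observation is worth, since for fixed $M$ it is the same as with none. This paper replaces (1) by an asymptotic equality.

### 1.1 Contributions

Let $R^*$ denote the minimax regret. The explicit quantities $V$ and $\kappa$ are defined in (3), and $\Gamma$ is defined in Section 4.1.

**Theorem 1.1.** *Let $N\to\infty$ with $2\le M\le N$ and $T/(NM\log^2M)\to\infty$. For $c=0$,*

$$R^*\sim\begin{cases}\kappa(M)\sqrt{NT}&\text{if }(M\log N)/N\to0,\\[2pt] \Gamma(\theta)\sqrt{NT/M}&\text{if }(M\log N)/N\to\theta\in(0,\infty),\\[2pt] \sqrt{\tfrac12T\log N}&\text{if }(M\log N)/N\to\infty.\end{cases}$$

*For costs $c\in[0,1]$, which may vary with $N$, we have $R^*\sim V$ whenever $V/\sqrt{T\log N}\to\infty$. This condition always holds in the first case.*

Here $M$ may be fixed or growing, and $T\ge N^3$ is always enough.

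The first case rests on a closed-form potential that depends on an arm's probability and on a price for observations. The potential is jointly concave, so P-INF can choose both by one concave maximization. The same potential defines the matching adversary.

In the second case the bandit and expert effects interact. We show that every algorithm induces a feasible volatility control for a Brownian motion, and that every feasible control induces an algorithm.

### 1.2 Related Work

Seldin et al. [5] proved the lower bound $0.03\sqrt{NT/M}$. They and Amin et al. [6] gave $O(\sqrt{(N/M)T\log N})$ upper bounds, and [1] removed the excess logarithm. Related order bounds appear in [7, 8].

The best published bandit bound we know is $\sqrt{2NT}$ [9], attained efficiently up to lower-order terms in [10]. Using that algorithm and exponential weights as the two layers of H-INF gives leading terms $\sqrt{2\lceil N/M\rceil T}+\sqrt{\frac12T\log M}$. With the expert lower bound [4], this essentially gives the third case of Theorem 1.1 already. The first two cases and the result with costs are new.

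*Table 1. Leading coefficient of $\sqrt{NT/M}$ for $c=0$.*

| | $M=2$ | $M=3$ | $1\ll M\ll N/\log N$ |
|---|---|---|---|
| lower bound [5] | 0.03 | 0.03 | 0.03 |
| upper bound, [1] with [10] | 1.414 | 1.414 | 1.414 |
| exact value, this paper | 0.872 | 0.868 | $\sqrt3/2$ |

Several of our tools are borrowed. P-INF combines the square-root potential of INF [3], centered estimates [10], a small logarithmic barrier [11], an added entropy term [12] and systematic sampling [13]. Pricing a budget is standard for bandits with knapsacks [14]. The exponent $2/3$, which our potential has at low prices, was used by Rouyer and Seldin [15] for decoupled exploration. Using solutions of differential equations as potentials for both players follows work on experts [16]. Our lower bounds plant a good arm as in [2]. Section 4 combines minimax duality with Thompson sampling as in [9, 17], and its passage to Brownian motion is in the spirit of De Meyer [18].

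### 1.3 Organization

Section 2 states the model. Sections 3 and 4 treat small and critical budgets. Section 5 evaluates the constants and deduces Theorem 1.1, and Section 6 concludes.

## 2 PROBLEM FORMULATION

We use the adversarial model of [1], with integer $2\le M\le N$, cost $c\in[0,1]$ and known horizon $T$. In round $t$ the adversary picks $X(t)\in[0,1]^N$, possibly at random and depending on the past. Simultaneously, the decision maker picks an arm $A_t$ and a set $\mathcal O_t\ni A_t$ whose rewards she will see. With $k_t=|\mathcal O_t|-1$, she must keep $\sum_{s\le t}k_s\le(M-1)t$ for all $t$. Her regret is

$$R(T)=\max_a\mathbb E\sum_{t=1}^T\big(X_a(t)-X_{A_t}(t)+ck_t\big),$$

and $R^*$ is the infimum over algorithms of the supremum over adversaries. Put $B=(M-1)T$. The letter $K$ denotes absolute constants, which may change between occurrences.

A *systematic sample* with probabilities $e_i\in[0,1]$ is drawn as follows. Place half-open intervals of lengths $e_i$ consecutively from $0$, draw $u$ uniformly from $[0,1)$, and select the arms whose intervals meet $u+\mathbb Z$. Arm $i$ is selected with probability $e_i$, and at most $\lceil\sum_ie_i\rceil$ arms are selected.

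## 3 SMALL BUDGETS

### 3.1 Regret Lower Bound

For $\lambda,z>0$, define

$$\rho(\lambda,z)=\begin{cases}\big(\frac{3\lambda}{2z}+2\lambda^3\big)^{1/3}-\lambda,&4\lambda^2z\le1,\\[3pt] \frac1{2\sqrt z},&4\lambda^2z\ge1,\end{cases}\qquad F(\lambda,z)=\int_0^z\rho(\lambda,x)\,dx.\tag{2}$$

Let $g=\min\{\rho,\lambda\}$ and $r=(\rho+g)/(2g)\ge1$. Informally, with $s$ rounds left and observation price $\lambda$, an arm played with probability $p$ accounts for future regret $F(\lambda,sp)$ and should be observed with probability $rp$. The following lemma is proved in Appendix A.

**Lemma 3.1.**

- *(a) $F$ is $C^2$, jointly concave and nondecreasing in each variable. Also $\rho\le1/(2\sqrt z)$ and $F\le\sqrt z$.*
- *(b) $z^2|F_{zz}|=1/(8r^2g)$ and $\rho=rg+\lambda(r-1)$.*
- *(c) $\rho/3\le-z\rho_z\le\rho/2$, $\ 0\le\lambda\rho_\lambda\le-z\rho_z$, and $F/2\le z\rho\le2F/3$. Both $\log\rho$ and $\log|F_{zz}|$ are Lipschitz in $(\log\lambda,\log z)$.*
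- *(d) $z(r-1)\le F_\lambda\le F/(3\lambda)$.*

Set

$$V=\max_{\lambda>0,\ \lambda\ge c}\{NF(\lambda,T/N)-(\lambda-c)B\},\qquad\kappa(M)=\max_{\lambda>0}\{F(\lambda,1)-(M-1)\lambda\}.\tag{3}$$

The maxima exist because $F$ is bounded in $\lambda$ and of order $\lambda^{1/3}$ near $0$. Since $F(\lambda,z)=\sqrt z\,F(\lambda\sqrt z,1)$, we have $V=\kappa(M)\sqrt{NT}$ when $c=0$.

**Theorem 3.2.** *With $\omega=N^{-1/10}+(N/T)^{1/8}$, we have $R^*\ge(1-K\omega)V$.*

### 3.2 P-INF Algorithm

P-INF (Priced INF) has one parameter $\varepsilon$. Put

$$n_t=T+\lceil\varepsilon T\rceil+1-t,\quad s_t=(1+\varepsilon)n_t,\quad B_1=(M-1)n_1,\quad\beta=\sqrt{T/(8\log N)}.$$

For positive probability vectors $p$ and positive prices $\lambda\ge c$, let

$$\begin{aligned}J_t(p,\lambda)={}&\sum_{u<t}\langle p,\hat X(u)\rangle+\sum_iF(\lambda,s_tp_i)-(\lambda-c)B_t\\&-\beta\sum_ip_i\log p_i+\varepsilon^{-2}\sum_i\log(Np_i)+\sqrt T\log\lambda .\end{aligned}$$

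> **P-INF, round $t$.**
>
> **Step 1: Choose probabilities and a price.** Let $(p,\lambda)$ maximize $J_t$. Put $r_i=r(\lambda,s_tp_i)$, $e_i=\min\{1,p_i(r_i-1)\}$ and $q_i=p_i+e_i-p_ie_i$.
>
> **Step 2: Play and observe.** Play $A_t\sim p$. Independently, draw a systematic sample $S_t$ with probabilities $e_i$, ordering the arms by decreasing $p_i/q_i$. Observe $\mathcal O_t=S_t\cup\{A_t\}$.
>
> **Step 3: Update.** Set $\hat X_i(t)=(X_i(t)-\frac12)\mathbf 1\{i\in\mathcal O_t\}/q_i$ and $B_{t+1}=B_t-|S_t|$.

**Theorem 3.3.** *There is an absolute $\varepsilon_0>0$ such that, if $(N/T)^{1/4}\le\varepsilon\le\varepsilon_0$, then P-INF respects the budget and*

$$R(T)\le(1+K\varepsilon)\Big(V+\sqrt{\tfrac12T\log N}\Big)+K\sqrt T\log\frac1\varepsilon+\frac{KN}{\varepsilon^2}\log\frac TN .$$

### 3.3 Proof of Theorem 3.2

We may assume that $\omega$ is below a small absolute constant. Put $\varepsilon=\omega^3$, so that $1/(\varepsilon^3N)$, $\sqrt{N/T}/\varepsilon$ and $1/(\varepsilon T)$ are all at most $\omega$.

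Fix the $\lambda$ that attains $V$, omit it from the notation, and put $U=NF(T/N)$. Either $\lambda=c$ or $B=NF_\lambda$. Lemma 3.1(d) therefore gives $(\lambda-c)B\le U/3$, and so $U\le3V/2$.

**The adversaries.** We define laws $\mathbb P_0,\dots,\mathbb P_N$ round by round. Let $L_i(t)$ be the likelihood ratio $d\mathbb P_i/d\mathbb P_0$ of the decision maker's history before round $t$, and let $\bar L=N^{-1}\sum_iL_i$. In this proof $s_t=T+1-t$. Let $\tau$ be the first round with $s_t<\varepsilon T$ or $\bar L(t)<1-\varepsilon$.

Call arm $i$ *active* in round $t$ if $t<\tau$ and $\varepsilon\le L_i(t)\le1/\varepsilon$. For active arms, let $\rho_i,g_i,r_i$ be the values of $\rho,g,r$ at $z_i=s_tL_i(t)/N$. For other arms put $\rho_i=g_i=0$.

Under $\mathbb P_0$, the rewards are conditionally independent Bernoulli variables with means $\frac12-g_i$. Under $\mathbb P_a$, arm $a$ instead has mean $\frac12+\rho_a$. The ratios $L_i$ are functions of past observations, so these adversaries are admissible. An inactive arm stays inactive.

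Active arms have $z_i\ge\varepsilon^2T/N$. By Lemma 3.1(a,c),

$$g_i\le\rho_i\le\rho(T/N)/\varepsilon\le\min\{\omega,\ U/(\varepsilon T)\}.\tag{4}$$

Observing an active arm multiplies $L_i$ by a factor $1+\xi_i$. Under $\mathbb P_0$, given the past and $\mathcal O_t$, the $\xi_i$ are independent and centered, with

$$|\xi_i|\le K\omega,\qquad\operatorname{Var}\xi_i=\frac{(\rho_i+g_i)^2}{1/4-g_i^2}\le16(1+K\omega)r_i^2g_i^2.\tag{5}$$

Thus the $L_i$ are orthogonal martingales with mean $1$ and values in $[0,2/\varepsilon]$. Kolmogorov's inequality gives

$$\mathbb P_0(\bar L(\tau)<1-\varepsilon)\le2/(\varepsilon^3N)\le2\omega.\tag{6}$$

**The regret.** Average over $a$ the regret against arm $a$ under $\mathbb P_a$. After a change of measure, this average equals

$$\mathbb E_0\sum_t\Big[\frac1N\sum_iL_i\rho_i+\bar L\,(g_{A_t}+ck_t)-\frac{L_{A_t}}N(\rho_{A_t}+g_{A_t})\Big].$$

By (4), it is at least $(1-\varepsilon)Q-2\omega U$, where

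$$Q=\mathbb E_0\sum_{t<\tau}\Big[\frac1N\sum_iL_i\rho_i+g_{A_t}+ck_t\Big].$$

**The potential.** Let $Y_i(t)=F(s_tL_i(t)/N)$, stopped when arm $i$ becomes inactive. Then $\sum_iY_i(1)=U$.

By Taylor's formula, (5) and Lemma 3.1(b,c), observing an active arm lowers $Y_i$ in conditional expectation by at most

$$(1+K\omega)\cdot\frac12\cdot\frac{16r_i^2g_i^2}{8r_i^2g_i}=(1+K\omega)g_i .$$

Decreasing $s_t$ by one lowers it by at most $(1+K\omega)L_i\rho_i/N$. Since $\sum_{i\in\mathcal O_t}g_i\le g_{A_t}+\lambda k_t$ and $\sum_tk_t\le B$,

$$U-\mathbb E_0\sum_iY_i(\tau)\le(1+K\omega)\big(Q+(\lambda-c)B\big).\tag{7}$$

Lemma 3.1(c) gives $F(xT/N)\le\max\{x^{1/2},x^{2/3}\}U/N$ for all $x>0$. Outside the event in (6), each arm stops because $L_i<\varepsilon$, $L_i>1/\varepsilon$ or $s_t<\varepsilon T$. In each case $Y_i(\tau)\le\varepsilon^{1/3}(1+L_i(\tau))U/N$. On that event, $\sum_iY_i(\tau)\le(1+\bar L(\tau))U\le2U$. Hence $\mathbb E_0\sum_iY_i(\tau)\le6\omega U$.

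Now (7) yields $Q\ge V-K\omega U$. Since $U\le3V/2$, the average regret is at least $(1-K\omega)V$. ∎

### 3.4 Proof of Theorem 3.3

The assumption on $\varepsilon$ gives $n_t\ge\sqrt{NT}\ge N$ for $t\le T+1$, and $\sqrt T\ge\varepsilon^{-2}$.

**Feasibility.** Suppose that the budget saved before round $t$ is an integer $k\ge0$, so that $B_t=(M-1)n_t+k$. Then $J_t$ is strictly concave and attains its maximum $\Phi_t$. At the maximizer,

$$\sum_iF_\lambda(\lambda,s_tp_i)+\sqrt T/\lambda\le B_t,$$

with equality if $\lambda>c$. Lemma 3.1(d) gives $\sum_ie_i\le B_t/s_t\le M-1+k$. Hence $|S_t|\le M-1+k$, and feasibility follows by induction. If $\lambda>c$, the same lemma gives

$$\lambda B_t\le\tfrac13\sum_iF(\lambda,s_tp_i)+\sqrt T.\tag{8}$$

The right side is at most $\frac13\sqrt{Ns_t}+\sqrt T\le2n_t$. So $\lambda\le2$ in all cases.

**Sampling estimates.** Evaluate $\rho_i,g_i,r_i$ at $(\lambda,s_tp_i)$, and put $\bar\rho=\sum_ip_i\rho_i\le\frac12\sqrt{N/s_t}\le1$. By Lemma 3.1(b), $\lambda|S_t|\le\lambda+\bar\rho\le3$.

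The weights $p_i/q_i\le1$ decrease along the sampling order. Comparing a sum with an integral gives $\sum_{i\in S_t}p_i/q_i\le1+\sum_ie_ip_i/q_i\le2$. Also $1/q_i\le1/(p_ir_i)+1$. This is clear if $e_i=1$, and otherwise $1/q_i-1/(p_ir_i)=p_ie_i/((p_i+e_i)q_i)\le1$. Writing $\mathbb E_t$ for expectation given the past and $X(t)$, we obtain

$$\sum_i|p_i\hat X_i|\le\frac32,\qquad\mathbb E_t\hat X_i=X_i-\frac12,\qquad\mathbb E_t(p_i\hat X_i)^2\le\frac{p_i}{4r_i}+\frac{p_i^2}4.\tag{9}$$

**Stability.** Write a feasible point as $p_i'=p_i(1+\xi_i)$, $\lambda'=\lambda(1+\zeta)$, and let $d=\max\{\|\xi\|_\infty,|\zeta|\}$. We have

$$(J_{t+1}-J_t)(p',\lambda')=\langle p',\hat X\rangle+(\lambda'-c)|S_t|-\int_{s_{t+1}}^{s_t}\sum_ip_i'\,\rho(\lambda',sp_i')\,ds.\tag{10}$$

For $d\le\frac12$, the sampling estimates and Lemma 3.1(c) show that (10) differs from its value at $(p,\lambda)$ by at most $Kd$. Optimality of $(p,\lambda)$ and the logarithmic barriers give $J_t(p',\lambda')\le\Phi_t-d^2/(5\varepsilon^2)$.

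So $J_{t+1}(p',\lambda')<J_{t+1}(p,\lambda)$ when $d$ is a suitable absolute multiple of $\varepsilon^2$. By concavity, the maximizer of $J_{t+1}$ has $d\le K\varepsilon^2$. From now on $(p',\lambda')$ denotes this maximizer.

**One round.** Put $h_i=1/(8r_i^2g_i)$ and $v_i=(|\xi_i|-2|\zeta|)_+$. By joint concavity, the second derivative of $-F$ in a direction $(\dot\lambda,\dot z)$ is at least

$$|F_{zz}|\,\big(\dot z+\dot\lambda F_{z\lambda}/F_{zz}\big)^2 .$$

Moreover, $|F_{z\lambda}/F_{zz}|\le z/\lambda$ by Lemma 3.1(c). Taylor's formula and optimality of $(p,\lambda)$ now give

$$J_t(p',\lambda')-\Phi_t\le-\frac{1-K\varepsilon^2}2\Big[\sum_i(h_i+\beta p_i)v_i^2+\sqrt T\zeta^2\Big].$$

By (9), $\langle p'-p,\hat X\rangle\le\sum_i|p_i\hat X_i|v_i+3|\zeta|$. The integral in (10) is at least $(1+\varepsilon)(1-K\varepsilon^2)\bar\rho$. Add these bounds and maximize over $v_i$ and $\zeta$:

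$$\begin{aligned}\Phi_{t+1}-\Phi_t\le{}&\langle p,\hat X\rangle-c|S_t|-(1+\varepsilon)(1-K\varepsilon^2)\bar\rho\\&+(1+K\varepsilon^2)\Big[\sum_i\frac{(p_i\hat X_i)^2}{2(h_i+\beta p_i)}+\lambda|S_t|\Big]+\frac5{\sqrt T}.\end{aligned}$$

By (9) and Lemma 3.1(b), the conditional mean of the bracket is at most

$$\sum_ip_i\big(r_ig_i+\lambda(r_i-1)\big)+\frac1{8\beta}=\bar\rho+\frac1{8\beta}.$$

For small $\varepsilon_0$, the total coefficient of $\bar\rho$ is negative. Since $k_t\le|S_t|$,

$$\mathbb E[\Phi_{t+1}-\Phi_t]\le\mathbb E\big[X_{A_t}(t)-\tfrac12-ck_t\big]+\frac{1+\varepsilon}{8\beta}+\frac5{\sqrt T}.\tag{11}$$

**The endpoints.** In round 1, $p$ is uniform by symmetry. If $\lambda_1$ is the price in that round, then

$$\Phi_1=\Lambda+\beta\log N+\sqrt T\log\lambda_1,\qquad\Lambda=NF(\lambda_1,s_1/N)-(\lambda_1-c)B_1 .$$

Let $\mu=c+(\lambda_1-c)/(1+\varepsilon)$, so $\mu\ge\lambda_1/(1+\varepsilon)$. As $F$ is nonnegative, monotone and jointly concave, $F(\lambda_1,s_1/N)\le(s_1/T)F(\mu,T/N)$. Also $(\lambda_1-c)B_1=(s_1/T)(\mu-c)B$. Thus $\Lambda\le(s_1/T)V\le(1+K\varepsilon)V$. By (8), $(\lambda_1-c)B_1\le K(V+\sqrt T)$.

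Fix an arm $a$. Evaluate $J_{T+1}$ at the vector $p_i=1/T+(1-N/T)\mathbf 1\{i=a\}$ and the price $c+\varepsilon(\lambda_1-c)\ge\varepsilon\lambda_1$. This gives

$$\mathbb E\Phi_{T+1}\ge\mathbb E\sum_t\big(X_a(t)-\tfrac12\big)-N-\varepsilon(\lambda_1-c)B_1-\frac N{\varepsilon^2}\log\frac TN+\sqrt T\log(\varepsilon\lambda_1).$$

Sum (11) over $t$ and use $\beta\log N+T/(8\beta)=\sqrt{\frac12T\log N}$. ∎

## 4 CRITICAL BUDGETS

In this section $c=0$, $M\to\infty$, $T/N\to\infty$ and $(M\log N)/N\to\theta\in[0,\infty)$. Put

$$\ell=\sqrt{NT/M},\qquad\psi(u)=\sqrt{\theta(1-u)/2}.$$

Note that $\sqrt T=o(\ell)$, $N/M=o(\ell)$ and $\ell=o(T)$. Constants in $O(\cdot)$ may depend on anything held fixed as $N\to\infty$.

### 4.1 Regret Lower Bound

Let $W$ be a standard Brownian motion on $[0,1]$. Define $\Gamma(\theta)$ as the infimum of those $y$ for which some positive process $\sigma$, predictable for the filtration of $W$ and with $\int_0^1\sigma^2<\infty$ a.s., satisfies

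$$\mathbb E\int_0^u\frac{dv}{4\sigma_v^2}\le u,\qquad\int_0^u\sigma_v\,dW_v+\psi(u)\le y\ \text{ a.s.},\qquad\text{for all }u\in[0,1].\tag{12}$$

Informally, observing an arm with probability $M/(4N\sigma^2)$ gives its estimated reward the volatility $\ell\sigma$. The first constraint is the budget. The second leaves room for an expert game in the remaining time.

For example, let $Y_0=\sqrt3/2$ and $dY=-\sigma\,dW$, with $\sigma_u=Y_u/\sqrt{3(1-u)}$. Then $Y>0$ on $[0,1)$ and $\mathbb EY_u^{-2}=4/(3(1-u))$, so $\Gamma(\theta)\le\sqrt3/2+\sqrt{\theta/2}$.

**Theorem 4.1.** *We have $\liminf R^*/\ell\ge\Gamma(\theta)$. Moreover, for arbitrary $M$ and $c$, $R^*\ge(1-o(1))\sqrt{\frac12T\log N}$ as $N\to\infty$ and $T/N\to\infty$.*

Call a process *elementary* if, for some partition $0=u_0<\dots<u_n=1$, its value on $(u_k,u_{k+1}]$ is a bounded continuous function of $(W_{u_0},\dots,W_{u_k})$. Such processes can be evaluated on any path, and they are dense in the predictable $L^1$ and $L^2$ spaces.

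We use the martingale central limit theorem [19, Theorem 7.1.4] in the following form. Suppose that vector martingale differences are bounded by constants tending to zero, and that their conditional covariances up to time $uT$ sum to $uI+o(1)$ in probability for each $u$. Then their partial sums converge weakly to standard Brownian motion.

### 4.2 TS-AO Algorithm

**Theorem 4.2.** *We have $\limsup R^*/\ell\le\Gamma(\theta)$.*

Randomly rounding each observed reward reduces the problem to binary rewards. The game is then finite, and a pure strategy of the opponent is a comparator arm $a$ together with a deterministic adversary. By the minimax theorem, it suffices to bound $\mathbb E\sum_t(X_a-X_{A_t})$ uniformly over *known* priors on such pairs. We take adversaries to be defined on all histories, including those that exceed the budget.

The following algorithm, Thompson Sampling with Additional Observations, does this. Its parameters are $y,\varepsilon>0$ and an elementary process $\sigma$ bounded away from zero. Let $\mathcal F_t$ be its history, including its own random draws, and put $m_i=\mathbb E[X_i(t)\mid\mathcal F_{t-1}]$. The processes $G_i,W_i,H_i$ start at $0$, and round $t$ corresponds to time $t/T$.

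> **TS-AO, round $t$.**
>
> **Step 1: Play.** Draw $A_t$ from the posterior law of $a$.
>
> **Step 2: Regular observations.** Put $\sigma_i=\sigma_{t/T}(W_i)$. Observe a systematic sample $S$ with probabilities $q_i=M/(4N\sigma_i^2)$. Set
> $$\Delta G_i=(X_i-m_i)\mathbf 1\{i\in S\}/q_i+\chi_i,\qquad\Delta W_i=\Delta G_i/(\ell\sigma_i).$$
> Here $\chi_i$ is an independent random sign, scaled so that $\operatorname{Var}(\Delta G_i\mid\mathcal F_{t-1})=1/(4q_i)$.
>
> **Step 3: Observations after an alarm.** Arm $i$ raises an alarm at the first time $\tau_i$ with $G_i(\tau_i)+\sqrt{\frac12(T-\tau_i)\log N}\ge y\ell$. Up to that time, $H_i=G_i$ and $q_i'=0$. Afterwards, let $D_i=\varepsilon\ell-H_i+H_i(\tau_i)$, frozen once it is at most $\sqrt T$, and put
> $$q_i'=\min\big\{1,\ T/\min(D_i,\varepsilon\ell)^2\big\}.$$
> Observe an independent systematic sample $S'$ with probabilities $q_i'$. For $t>\tau_i$, set $\Delta H_i=(X_i-m_i)\mathbf 1\{i\in S'\}/q_i'$.
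>
> **Budget check.** Before each round, add $2+\sum_i(q_i+q_i')$ to a counter. At the first round $\tau$ in which the counter exceeds $(M-1)\tau$, switch permanently to a fresh copy of H-INF.

The budget check makes the algorithm feasible. Put $\tau=T+1$ if there is no switch.

### 4.3 Proof of Theorem 4.1

Suppose that, along a subsequence, some algorithms have worst-case regret at most $y\ell$. We show that $\Gamma(\theta)\le y$. All rewards below are binary, so by Kuhn's theorem we may assume that the law of each decision is a function of the observed history.

**Extracting a control.** Fix $\varepsilon\in(0,1)$. In each round, mark each arm independently with probability $\varepsilon M/N$. The adversary tosses these coins and the algorithm does not see them. Call an arm *revealed* if it is observed or marked, and include marks and revealed rewards in the history. Let $q_a(t)\ge\varepsilon M/N$ be the conditional probability that $a$ is revealed in round $t$.

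Under $\mathbb P_0$, let all rewards be fair coins and let $a$ be an independent uniform arm. Define

$$\sigma^N_t=\frac12\sqrt{\frac M{Nq_a(t)}}\le\frac1{2\sqrt\varepsilon},\qquad\Delta W^N_t=\frac{(2X_a(t)-1)\mathbf 1\{a\text{ revealed}\}}{\sqrt{Tq_a(t)}} .$$

These increments are centered, have conditional variance $1/T$ and tend to zero uniformly. Hence $W^N\Rightarrow W$.

For elementary $\varphi$, let $I_N(\varphi)=\mathbb E_0\frac1T\sum_t\varphi_{t/T}(W^N)\sigma_t^N$. These linear functionals are positive, and $\limsup|I_N(\varphi)|\le\frac1{2\sqrt\varepsilon}\mathbb E\int|\varphi|$. A diagonal argument and $L^1$ duality give a further subsequence and a bounded predictable $\bar\sigma\ge0$ such that

$$I_N(\varphi)\to\mathbb E\int_0^1\varphi_v\bar\sigma_v\,dv\quad\text{for all elementary }\varphi.\tag{13}$$

The budget implies $\mathbb E_0\frac1T\sum_{t\le uT}(\sigma_t^N)^{-2}\le4(1+\varepsilon)u$. Since $x^{-2}\ge3\varphi^{2/3}-2\varphi x$ for $x>0$ and $\varphi\ge0$, (13) yields

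$$\mathbb E\int_0^u(3\varphi^{2/3}-2\varphi\bar\sigma)\,dv\le4(1+\varepsilon)u$$

for elementary $\varphi\ge0$. By density this holds for all bounded predictable $\varphi\ge0$. Take $\varphi=\min\{\bar\sigma^{-3},k\}$ and let $k\to\infty$. We find that $\bar\sigma>0$ a.e. and

$$\mathbb E\int_0^u\frac{dv}{4\bar\sigma_v^2}\le(1+\varepsilon)u.\tag{14}$$

**Planting an arm.** Fix $u\in[0,1)$ and an elementary $h$, and put $T'=T-\lfloor uT\rfloor$. Under $\mathbb P_a$, the other arms remain fair coins and arm $a$ has mean $\frac12+\delta_t$, where

$$\delta_t=\begin{cases}h_{t/T}(W^N)\,\sigma_t^N\,\ell/T,&t\le uT,\\ (1-\varepsilon)\sqrt{(\log N)/(2T')},&t>uT.\end{cases}$$

Let $L(t)$ be the likelihood ratio of the history before round $t$. In the first phase, $L(t+1)=L(t)(1+h_{t/T}\Delta W_t^N)$. This product has bounded second moment under $\mathbb P_0$, so it has bounded mean under $\mathbb P_a$.

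Under $\mathbb P_a$, the second phase adds to $\log L$ a drift of at most $((1-\varepsilon)^2+o(1))\log N$ and a martingale of variance $O(\log N)$. Therefore $\mathbb P_a(L(t)>N^{1-\varepsilon/2})\to0$ uniformly in $a$ and $t$, and

$$\frac1N\sum_a\mathbb P_a(A_t=a)\le o(1)+N^{-\varepsilon/2}\sum_a\mathbb P_0(A_t=a)=o(1).\tag{15}$$

For $u=0$, this argument uses neither the budget nor the cost, and letting $\varepsilon\to0$ proves the second assertion of the theorem.

In general $|\delta_t|=O(\ell/T)$. By (15), the regret averaged over $a$ is at least $N^{-1}\sum_a\mathbb E_a\sum_t\delta_t-o(\ell)$. After division by $\ell$, the second phase contributes $(1-\varepsilon)\psi(u)+o(1)$. The first contributes

$$\mathbb E_0\frac1T\sum_{t\le uT}L(t)h_{t/T}\sigma_t^N\ \longrightarrow\ \mathbb E\int_0^u\mathcal E_vh_v\bar\sigma_v\,dv=\mathbb E\Big[\mathcal E_u\int_0^u\bar\sigma\,dW\Big],$$

where $\mathcal E_v=\exp(\int_0^vh\,dW-\frac12\int_0^vh^2)$.

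To justify the limit, note that $\mathbb E_0(L(t)-L(t'))^2=O(|t-t'|/T)$ in the first phase. We may therefore freeze $L$ on a fine partition and truncate it, with uniformly small $L^1$ error. At each partition point $v$, $L-\mathcal E_v(W^N)\to0$ in probability, because the jumps vanish and $\sum_{t\le wT}(\Delta W_t^N)^2\to w$ for every $w$. Now (13) applies. The final equality is Itô's isometry.

**The almost sure constraint.** We have shown that

$$\mathbb E\Big[Z\int_0^u\bar\sigma\,dW\Big]+(1-\varepsilon)\psi(u)\le y\tag{16}$$

for $Z=\mathcal E_u$ and elementary $h$. Uniformly bounded approximation extends this to all bounded predictable $h$, since the exponentials then converge in $L^2$.

Consider a probability density $Z$ that is a Lipschitz function of finitely many values of $W$ on $[0,u]$ and is bounded away from zero. The integrand in its martingale representation is bounded, so $Z=\mathcal E_u$ for a bounded $h$. Such densities are $L^2$-dense among the square-integrable densities measurable at time $u$. Thus (16) holds for all of the latter, which forces

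$$\int_0^u\bar\sigma\,dW+(1-\varepsilon)\psi(u)\le y\quad\text{a.s.}$$

The case $u=1$ follows by continuity. With (14), this shows that $\sqrt{1+\varepsilon}\,\bar\sigma$ satisfies (12) at level $\sqrt{1+\varepsilon}\,y+\varepsilon\psi(0)$. Let $\varepsilon\to0$. ∎

### 4.4 Proof of Theorem 4.2

Fix $y>\Gamma(\theta)$ and $\varepsilon\in(0,\frac14)$ with $(1-2\varepsilon)^{-1/2}\Gamma(\theta)<y$.

**Choosing $\sigma$.** There is an elementary $\sigma$, bounded away from zero, with

$$\mathbb E\int_0^u\frac{dv}{4\sigma_v^2}\le(1-\varepsilon)u\ \ \text{for all }u,\qquad\mathbb P\Big(\sup_u\Big[\int_0^u\sigma\,dW+\psi(u)\Big]\ge y\Big)\le\varepsilon^4.\tag{17}$$

To construct it, multiply a nearly optimal control by $(1-2\varepsilon)^{-1/2}$. Its budget is then $(1-2\varepsilon)u$ and its level is strictly below $y$. Delay it by a short time $u_0$, during which $\sigma=1$. As $\psi$ decreases, this raises the level by at most $\sup_{v\le u_0}|W_v|$.

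After time $u_0$, clip the control to $[1/k,k]$ for large $k$, and approximate it by an elementary process with values in that interval. These steps change $\sigma^{-2}$ arbitrarily little in $L^1$, and the stochastic integral arbitrarily little, uniformly in probability. Making the budget error smaller than $\varepsilon u_0$ gives (17).

We first analyze TS-AO with the budget check turned off. This run agrees with the actual one before $\tau$.

**Regret before the switch.** Step 1 gives $\mathbb E[X_{A_t}\mid\mathcal F_{t-1}]=\mathbb E[m_a\mid\mathcal F_{t-1}]$. Given $\mathcal F_{t-1}$, the samples and signs are independent of $(a,X(t))$. Hence $\mathbb E[X_a-X_{A_t}\mid\mathcal F_{t-1}]=\mathbb E[\Delta H_a\mid\mathcal F_{t-1}]$. Since $\{t<\tau\}\in\mathcal F_{t-1}$,

$$\mathbb E\sum_{t<\tau}(X_a-X_{A_t})=\mathbb EH_a(\tau-1)\le\mathbb E\max_{i,t}H_i(t).\tag{18}$$

Before its alarm, $H_i\le y\ell$. The increments of $G_i$ are $O(N/M)=o(\ell)$, and $\psi(0)<y$. So, with $b_i=\sqrt{\frac12(T-\tau_i)\log N}$, we have $H_i(\tau_i)+b_i\le(y+o(1))\ell$.

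Between the alarm and the freezing of $D_i$, the ratio $x=\Delta H_i/D_i$ is conditionally centered and satisfies

$$|x|\le\varepsilon\ell/T\le\tfrac12,\qquad\mathbb E[x^2\mid\mathcal F_{t-1}]\le1/(4T).\tag{19}$$

Thus $D_i$ stays positive, and $H_i$ rises by at most $\varepsilon\ell$ in this period.

After freezing, $q_i'=1$ and the increments of $H_i$ are $X_i-m_i$. By the maximal Azuma–Hoeffding inequality, the further rise exceeds $b_i+w$ with probability at most $N^{-1}e^{-2w^2/T}$ for $w\ge0$. A union bound shows that (18) is at most

$$(y+\varepsilon+o(1))\ell+K\sqrt T=(y+\varepsilon+o(1))\ell .$$

**Regular observations.** Let $(i,j)$ be an independent uniform pair of distinct arms. The increments of $W_i$ and $W_j$ have conditional variance $1/T$ and vanish uniformly. Their conditional covariance is at most $O(N/(MT))\,\mathbb P(i,j\in S\mid\mathcal F_{t-1})$ in absolute value. Since $|S|=O(M)$, the sum of these bounds over $t$, averaged over pairs, is $O(M/N)=o(1)$.

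So $(W_i,W_j)$ converges to a pair of independent Brownian motions. By Chebyshev's inequality, on each of the finitely many intervals defining $\sigma$, $M^{-1}\sum_iq_i$ converges in probability to $\mathbb E[1/(4\sigma^2)]$. By (17), with probability tending to one,

$$\sum_{s\le t}\sum_iq_i(s)\le(1-3\varepsilon/4)Mt\quad\text{for all }t.\tag{20}$$

**Observations after alarms.** We have $G_i/\ell=\int\sigma(W_i)\,dW_i$, a continuous functional of $W_i$. By weak convergence and (17), the expected fraction of arms that raise an alarm is at most $\varepsilon^4+o(1)$.

By (19), $1/D_i$ is a submartingale, and $D_i^{-2}$ grows in conditional mean by a factor of at most $1+K/T$ per round. Doob's inequality gives $\mathbb E[\sup_tD_i^{-2}\mid\mathcal F_{\tau_i}]\le K/(\varepsilon\ell)^2$. Therefore

$$\mathbb E\sum_i\sup_tq_i'(t)\le K(\varepsilon^4+o(1))\frac{NT}{\varepsilon^2\ell^2}=(K\varepsilon^2+o(1))M.$$

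By Markov's inequality, this sum exceeds $\varepsilon M/2$ with probability at most $K\varepsilon+o(1)$. Together with (20) and $M\to\infty$, this gives $\mathbb P(\tau\le T)\le K\varepsilon+o(1)$.

**Regret after the switch.** Conditionally on $a$ and the history at the switch, H-INF faces a randomized non-oblivious adversary. By (1), its regret is at most $K(1+\sqrt\theta)\ell$. All our estimates hold along every sequence of priors, so

$$\limsup R^*/\ell\le y+K(1+\sqrt\theta)\varepsilon .$$

Let $\varepsilon\to0$ and then $y\downarrow\Gamma(\theta)$. ∎

## 5 EVALUATION OF THE CONSTANTS

**Free observations.** Let $F^\circ(\lambda,z)=(3/2)^{4/3}\lambda^{1/3}z^{2/3}$. By Lemma 3.1(c), $z^{1/3}\rho$ decreases from its limit $(3\lambda/2)^{1/3}$ at $z=0$, so $F\le F^\circ$. By (2), $F\ge F^\circ-\lambda z$ when $4\lambda^2z\le1$. The maximum of $F^\circ(\lambda,1)-m\lambda$ is $\sqrt{3/(4m)}$, attained at $\lambda^2=3/(16m^3)$. Hence

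$$\sqrt{\frac3{4M}}\le\kappa(M)\le\sqrt{\frac3{4(M-1)}}.\tag{21}$$

Numerically, $\kappa(2)\approx0.616$, $\kappa(3)\approx0.501$ and $\kappa(4)\approx0.433$.

**Proof of Theorem 1.1.** Since $F$ is nondecreasing in $\lambda$, $V$ is nondecreasing in $c$. So $V\ge\sqrt{3NT/(4M)}$ by (21). The hypothesis on $T$ then gives $N\log(T/N)=o(V)$. Let $\varepsilon\to0$ slowly enough in Theorem 3.3. With Theorems 3.2 and 4.1, we obtain

$$(1-o(1))\max\Big\{V,\sqrt{\tfrac12T\log N}\Big\}\le R^*\le(1+o(1))\Big(V+\sqrt{\tfrac12T\log N}\Big).$$

This proves the statement with costs and, by (21), the first and third cases. The second case is Theorems 4.1 and 4.2. ∎

**The critical constant.** For $1\ll M\ll N/\log N$, Sections 3 and 4 both apply, so $\Gamma(0)=\sqrt3/2$. Restricting a control in (12) to $[0,u]$ and rescaling gives $y-\psi(u)\ge\Gamma(0)\sqrt u$. Optimizing over $u$ and recalling the example of Section 4.1,

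$$\sqrt{3/4+\theta/2}\le\Gamma(\theta)\le\sqrt3/2+\sqrt{\theta/2}.$$

**Paid observations.** Take $M=N$, so that the budget never binds, and let $(\log N)^{3/2}/(N\sqrt T)\ll c\ll\sqrt{N/T}$. By Lemma 3.1(d), the maximum defining $V$ is attained at $\lambda=c$. Under the hypothesis of Theorem 1.1,

$$R^*\sim(3/2)^{4/3}(cN)^{1/3}T^{2/3}.$$

## 6 CONCLUSION

We have sharpened the adversarial theorem of [1] from the optimal order to the exact asymptotic value, for every budget $M\ge2$ of free observations. Below the critical budget, the result also covers every cost.

The results use two features of the model of [1]. The lower bounds need an adversary that reacts to past observations, and the constants may be smaller for oblivious adversaries. The upper bounds carry unused budget forward. We also assume a known horizon. At the critical budget our algorithm comes from minimax duality, and we have neither an efficient version nor a closed form for $\Gamma(\theta)$.

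## APPENDIX A: PROOF OF LEMMA 3.1

Write $F=f(w)/\lambda$ with $w=\lambda^2z$, so that $\rho=\lambda f'$. Let $\alpha=-wf''/f'$.

For $w\ge\frac14$, we have $f'=1/(2\sqrt w)$, $\alpha=\frac12$, $g=\rho$ and $r=1$. For $w\le\frac14$, put $y=(3/(2w)+2)^{1/3}\ge2$. Then

$$f'=y-1,\quad f''=-\frac1{2w^2y^2},\quad\alpha=\frac{y^3-2}{3y^2(y-1)},\quad g=\lambda,\quad r=\frac y2 .$$

Both branches give $f'=1$ and $f''=-2$ at $w=\frac14$, so $F$ is $C^2$.

**Part (b).** This follows by substitution, using $z^2F_{zz}=w^2f''/\lambda$.

**Part (c).** We have $\frac13\le\alpha\le\frac12$, because $y^2\ge2$ and $(y-2)^2(y+1)\ge0$. The derivative bounds follow from $-z\rho_z=\alpha\rho$ and $\lambda\rho_\lambda=(1-2\alpha)\rho$. Integrating $(z/x)^{1/3}\le\rho(\lambda,x)/\rho(\lambda,z)\le(z/x)^{1/2}$ over $x\le z$ gives $\frac32z\rho\le F\le2z\rho$. The derivative bounds make $\log\rho$ Lipschitz in $(\log\lambda,\log z)$. The same then holds for $\log g$ and $\log r$, and by (b) for $\log|F_{zz}|$.

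**Part (d).** We have $\lambda F_\lambda=2z\rho-F\in[0,F/3]$. This gives the upper bound, and the lower bound when $r=1$. For $w\le\frac14$, the function $w^{1/3}y$ is increasing, so

$$f/w\le\tfrac32y-1.\tag{22}$$

Hence $F_\lambda/z=2f'-f/w\ge y/2-1=r-1$.

**Part (a).** Monotonicity follows from $\rho>0$ and $F_\lambda\ge0$. Since $\sqrt z\,\rho$ is nondecreasing in $z$ and eventually equals $\frac12$, we get $\rho\le1/(2\sqrt z)$ and $F\le\sqrt z$. Finally, $F_{zz}<0$ and

$$F_{zz}F_{\lambda\lambda}-F_{z\lambda}^2=f'\big[\alpha(6f'-2f/w)-f'\big].$$

For $w\ge\frac14$, the bracket is $2f'-f/w\ge0$. For $w\le\frac14$, by (22) it is at least

$$\alpha(3y-4)-(y-1)=\frac{(y-2)(2y^2+y-4)}{3y^2(y-1)}\ge0 .$$

So $F$ is jointly concave. ∎
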